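\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Exp}{\mathrm{Exponential}}
\newcommand{\Geom}{\mathrm{Geometric}}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\La}{\Lambda}
\newcommand{\vae}{\varepsilon}
\newcommand{\bF}{\bar{F}}

\usepackage{titlesec}
\titleformat{\section}{\large\bfseries}{\thesection.}{.5em}{}
\titleformat{\subsection}{\normalfont\bfseries}{\thesubsection.}{.5em}{}

\begin{document}

\title{\large\bf SHARP DISTRIBUTION-FREE BOUNDS FOR THE EXPONENTIAL APPROXIMATION OF FIRST EXIT
TIMES OF A REFLECTED RANDOM WALK WITH APPLICATIONS TO CUSUM FALSE ALARMS}
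\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the first exit time from $[0,a]$ of a reflected random walk started at zero. The
increments are i.i.d., are positive with positive probability, and have partial sums tending to
$-\infty$. Let $\al$ be the stationary probability of $(a,\infty)$. We show that the exit time,
divided by its mean, is within Kolmogorov distance $1-\al^{\al/(1-\al)}$ of $\Exp(1)$, and that this
bound is the best possible for every $\al$. We also find the best bounds, in terms of $\al$ alone,
for the mean residual life, for the departure from lack of memory, and for the normalized sum of
the variance and the mean. Waiting times for long success runs are extremal in each case. It
follows that, for the CUSUM test with i.i.d.\ observations and likelihood ratio threshold $A>1$,
the supremum over all models of the error of the exponential approximation to the standardized
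time to false alarm is exactly $1-A^{-1/(A-1)}$. For the Shiryaev--Roberts test the corresponding
supremum does not tend to zero as $A\to\infty$.
\end{abstract}

\section{Introduction}\label{s:Intro}

Let $Z_1,Z_2,\dots$ be independent and identically distributed (i.i.d.) random variables with a
negative drift, and let $X(n)=\max\{0,X(n-1)+Z_n\}$ be the associated reflected random walk. When
the distribution of $Z_1$ is fixed and $a\to\infty$, the first time that $X(n)$ exceeds $a$ is
asymptotically exponential (cf.\ Iglehart, 1972; Khan, 1995; Asmussen, 1998). Pollak and Tartakovsky
(2009) proved this for a class of stochastically monotone Markov processes, and showed that the
quasi-stationary exit probability can serve as the standardizing constant. They also simulated the
cumulative sum (CUSUM) and Shiryaev--Roberts detection procedures in one model. The exponential fit
was already good at low thresholds, and somewhat better for CUSUM.

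Their experiment suggests a question. Does a given threshold guarantee a good fit in \emph{every}
model, and if so, which model is the worst? The answer matters because detection procedures are
usually calibrated by the mean time to false alarm, which in general says little about the
distribution of that time (cf.\ Mei, 2008 and Ramdas, 2026).

The error bounds known to us involve further characteristics of the model. Bounds for geometric
sums require moments of a regeneration cycle (cf.\ Brown, 1990; Kalashnikov, 1997; Pek\"oz and
R\"ollin, 2011). The sharp bounds of Daley (1988) for aging distributions require the second moment
of the exit time itself. Fang and Siegmund (2016) obtained rates of convergence for the reflected
random walk in an exponential family, with constants that depend on the family. Baron and Malov
(2025) gave an explicit upper bound for the probability of a CUSUM false alarm by a given time, which
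is not a bound on the distance to the exponential distribution. Wang and Lu (2026) found the order of
that distance for completion times under memoryless restart, a setting close to our extremal example.

In this paper we answer the question exactly for the reflected random walk. One number, the
stationary probability of exceeding the threshold, controls the error. No moment, smoothness or
Cram\'er condition is needed, and the threshold need not be large. The method is time reversal,
combined with two inequalities that relate a level $y$ to the complementary level $a-y$. Stochastic
monotonicity alone is not enough, and for the Shiryaev--Roberts statistic the answer is negative.

Section~\ref{s:Results} contains the theorems and Section~\ref{s:Proof} their proofs. Some remarks
are collected in Section~\ref{s:Remarks}. Section~\ref{s:Applications} gives the Shiryaev--Roberts
counterexample and numerical guarantees for the CUSUM test.

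\section{Main Results}\label{s:Results}

Let $Z_1,Z_2,\dots$ be i.i.d.\ with values in $[-\infty,\infty)$. (The value $-\infty$ arises as the
logarithm of a vanishing likelihood ratio.) Write $S_0=0$ and $S_n=Z_1+\dots+Z_n$. We impose two
conditions.

\medskip
\textbf{C1.} $\Pb(Z_1>0)>0$.

\textbf{C2.} $S_n\to-\infty$ almost surely.
\medskip

Fix $a>0$. For $0\le x\le a$, let $X^x(0)=x$, $X^x(n)=\max\{0,X^x(n-1)+Z_n\}$, and
\begin{equation}\label{ST}
N^x=\min\{n\ge1: X^x(n)>a\}.
\end{equation}
We omit the superscript when $x=0$, and we put $m=\Eb N$. By C1, $\Pb(S_j>a)>0$ for some $j$, so $N$
has moments of all orders. The error of the exponential approximation is
\[
D=\sup_{t\ge0}\left|\Pb(N>tm)-e^{-t}\right|.
\]

The stationary distribution $H$ of the reflected walk is the distribution of $M=\sup_{n\ge0}S_n$.
Write
\[
\psi(y)=1-H(y)=\Pb(M>y),\qquad \al=\psi(a).
\]
Condition C1 gives $\al>0$. Condition C2 gives $\psi(0)<1$, since otherwise the walk would have
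infinitely many ascending ladder epochs. Thus $0<\al<1$. With $\ell=\log(1/\al)$, define
\begin{equation}\label{constants}
\de(\al)=\frac{\al\ell}{1-\al},\qquad \eta(\al)=\al(1+\ell),\qquad
v(\al)=\frac{1-2\al\ell-\al^2}{(1-\al)^2}=\frac{\sinh\ell-\ell}{\cosh\ell-1}.
\end{equation}
These functions take values in $(0,1)$. As $\al\to0$, each of $\de$, $\eta$ and $(1-v)/2$ is
asymptotic to $\al\log(1/\al)$.

Our main result is the following.

\begin{theorem}\label{th1}
Assume C1 and C2. Then, for every $a>0$:

\textbf{(i)} The error of the exponential approximation satisfies
\[
D\le 1-e^{-\de(\al)}=1-\al^{\al/(1-\al)}.
\]

\textbf{(ii)} For all real $t\ge0$,
\[
1-\de(\al)\le\frac{\Eb(N-t\mid N>t)}{\Eb N}\le1.
\]

\textbf{(iii)} For all integers $n,k\ge0$,
\[
1-\eta(\al)\le\frac{\Pb(N>n+k\mid N>n)}{\Pb(N>k)}\le1.
\]

\textbf{(iv)} The variance satisfies
\[
v(\al)\le\frac{\Var N+\Eb N}{(\Eb N)^2}\le1.
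\]

For every $a>0$ and $\al\in(0,1)$, none of these bounds can be improved in the class of walks that
satisfy C1, C2 and $\psi(a)=\al$.
\end{theorem}

The upper bounds in (ii)--(iv) are known. They express the ``new better than used'' property of
first passage times of monotone processes (cf.\ Brown and Chaganty, 1983 and Marshall and Shaked,
1983). The contribution of the theorem is (i), the three lower bounds, and their sharpness.

We turn next to the quasi-stationary standardization and an arbitrary starting point.

\begin{definition}
A distribution $H_a$ on $[0,a]$ is quasi-stationary if, when the reflected walk starts from $H_a$,
its distribution after one step, given that it has not exceeded $a$, is again $H_a$.
\end{definition}

\begin{theorem}\label{th2}
Assume C1 and C2. The limit $p=1-\lim_{n\to\infty}\Pb(N>n)^{1/n}$ exists, and $0<p\le\al$. If a
quasi-stationary distribution $H_a$ exists, then $p$ is the probability of exceeding $a$ in one step
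from $H_a$. For all $n\ge0$ and $0\le x\le a$,
\begin{equation}\label{tail}
H(a-x)\le\frac{\Pb(N^x>n)}{(1-p)^n}\le\frac1{1-\eta(\al)},
\qquad\text{and}\qquad 1\le p\,\Eb N\le\frac1{1-\de(\al)}.
\end{equation}
\end{theorem}

In change detection, $Z_n=\log[f_1(Y_n)/f_0(Y_n)]$, where $f_0$ and $f_1$ are the pre- and
post-change densities. If the observations $Y_n$ are i.i.d.\ with density $f_0$, then
$\Eb e^{Z_1}\le1$, and $N$ is the time to false alarm of the CUSUM test with threshold $A=e^a$.

\begin{theorem}\label{th3}
Assume C1 and $\Eb e^{Z_1}\le1$, and let $A=e^a$.

\textbf{(i)} The inequalities of Theorems~\ref{th1} and~\ref{th2} hold with $\al$ replaced by $1/A$
and $H(a-x)$ by $1-e^x/A$. For every $A>1$, those of Theorem~\ref{th1} are then the best possible,
even among real-valued $Z_1$ that have a density and satisfy $\Eb e^{Z_1}=1$. In particular, over
either class of distributions,
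\begin{equation}\label{worst}
\sup D=1-A^{-1/(A-1)}.
\end{equation}

\textbf{(ii)} Fix a distribution of $Z_1$ that has a density and satisfies $\Eb e^{Z_1}=1$,
$\Eb|Z_1|<\infty$ and $I_1=\Eb Z_1e^{Z_1}<\infty$. Let $\ga=\lim_{y\to\infty}e^y\psi(y)\in(0,1]$ be
the usual overshoot constant. Then
\[
D\sim\ga^2\,\frac{\log A}{A}\quad\text{as }A\to\infty.
\]
\end{theorem}

The right side of \eqref{worst} is asymptotic to $(\log A)/A$. Hence the universal bound has the
correct order in every model covered by (ii).

Before the proof, we describe the idea informally. Suppose that at each step the process either
rises by a small fixed amount or falls to zero. An exit then requires a long run of successes, and
cannot occur until the length of that run has elapsed. This dead time is approximately the fraction
$\de(\al)$ of the mean. For a general walk, let $U$ have the occupation distribution of $X(n)$
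before the exit. Time reversal shows that starting from $x$ shortens the mean by the fraction
$\Pb(U+x>a)$. Given no exit so far, the current state is stochastically smaller than $M$, so the role
of the dead time is played by $\Pb(U+M>a)$. The main step is to show that this probability never
exceeds $\de(\al)$.

\section{Proofs}\label{s:Proof}

Conditions C1 and C2 are in force in Lemmas~\ref{le1}--\ref{le4}. Write
\[
s_n=\Pb(N>n),\qquad \mu_n(B)=\Pb(X(n)\in B,\ N>n),\qquad \sigma_y=\inf\{n\ge1:S_n>y\},
\]
so that $\psi(y)=\Pb(\sigma_y<\infty)$ for $y\ge0$. Let $U$ have the distribution
$m^{-1}\sum_{n\ge0}\mu_n$ on $[0,a]$, let $F$ be its distribution function, and let $\bF=1-F$. A prime
denotes a copy, and $U,U',M,M'$ are taken to be independent.

The first lemma applies the classical time reversal for reflected walks (cf.\ Lindley, 1952 and
Siegmund, 1976) on the event that there has been no exit.

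\begin{lemma}\label{le1}
For $x,y\in[0,a]$ and $n,k\ge0$,
\begin{gather}
\mu_n((y,a])=\Pb(\sigma_y\le n<N),\label{rev1}\\
\Pb(N^x>n)=\mu_n([0,a-x]),\qquad \Eb N^x=mF(a-x),\label{rev2}\\
s_{n+k}=(\mu_n\otimes\mu_k)\{(u,u'):u+u'\le a\}.\label{rev3}
\end{gather}
\end{lemma}

\begin{proof}
Iterating the recursion gives
\[
X(n)=\max_{0\le j\le n}(Z_{j+1}+\dots+Z_n),\qquad X^x(n)=\max\{X(n),x+S_n\},
\]
where an empty sum is zero. Thus $\{N>n\}$ is the event that every sum of consecutive terms of
$(Z_1,\dots,Z_n)$ is at most $a$. Reversing the order of these variables preserves their joint
distribution, leaves this event unchanged, and turns $X(n)$ into $\max_{0\le j\le n}S_j$. Hence
\[
\mu_n(B)=\Pb\Big(\max_{0\le j\le n}S_j\in B,\ N>n\Big),
\]
which gives \eqref{rev1}. Since $\{N^x>n\}=\{N>n,\ \max_{0\le j\le n}S_j\le a-x\}$, it also gives
the first identity in \eqref{rev2}. The second follows by summing over $n$. Finally, the Markov
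property gives $s_{n+k}=\int\Pb(N^u>k)\,\mu_n(du)$, which is \eqref{rev3}.
\end{proof}

\begin{lemma}\label{le2}
For $n\ge0$ and $y\ge0$,
\begin{equation}\label{assoc}
\mu_n((y,\infty))\le s_n\psi(y),\qquad s_{n+1}\ge(1-\al)s_n.
\end{equation}
In particular, $s_n>0$, and $U$ is stochastically smaller than $M$. Moreover,
\begin{equation}\label{atom}
1/m\le\al\,\Pb(U=0).
\end{equation}
\end{lemma}

\begin{proof}
An increasing event and a decreasing event, determined by finitely many independent random
variables, are nonpositively correlated (Esary, Proschan and Walkup, 1967). The event $\{X(j)>y\}$ is
increasing in the $Z_i$, and $\{N>n\}$ is decreasing. Also, $X(j)$ has the distribution of
$\max_{0\le i\le j}S_i$. Therefore
\[
\Pb(X(j)>y,\ N>n)\le s_n\Pb(X(j)>y)\le s_n\psi(y).
\]
Taking $j=n$ gives the first inequality in \eqref{assoc}. Taking $j=n+1$ and $y=a$ gives the second.

If $n$ is the last time before $N$ at which $X(n)=0$, then $Z_{n+1}+\dots+Z_N>a$. Since $N<\infty$
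almost surely,
\[
1\le\sum_{n\ge0}\Pb\Big(X(n)=0,\ N>n,\ \sup_{j>n}(Z_{n+1}+\dots+Z_j)>a\Big)=m\,\Pb(U=0)\,\al.\qedhere
\]
\end{proof}

The next lemma relates the levels $y$ and $a-y$. Its first inequality is the familiar ``new worse
than used'' property of $M$ (cf.\ Brown, 1990). The second is the key to the sharp constants.

\begin{lemma}\label{le3}
For $0\le y\le a$,
\begin{align}
\psi(y)\psi(a-y)&\le\al,\label{NWU}\\
\bF(y)&\le\psi(y)F(a-y).\label{key}
\end{align}
\end{lemma}

\begin{proof}
If $\sigma_y<\infty$ and the walk afterwards rises by more than $a-y$ above $S_{\sigma_y}$, then
$M>a$. The strong Markov property gives \eqref{NWU}.

Summing \eqref{rev1} over $n$ gives $m\bF(y)=\Eb(N-\sigma_y;\ \sigma_y<N)$. On $\{\sigma_y<N\}$ we
have $y<S_{\sigma_y}\le X(\sigma_y)\le a$. By the strong Markov property and \eqref{rev2},
\[
m\bF(y)=\Eb\big[mF(a-X(\sigma_y));\ \sigma_y<N\big]\le mF(a-y)\,\Pb(\sigma_y<\infty).\qedhere
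\]
\end{proof}

\begin{lemma}\label{le4}
The following inequalities hold:
\begin{align}
\Pb(M+M'>a)&\le\eta(\al),\label{MM}\\
\Pb(U+M>a)&\le\de(\al),\label{UM}\\
\Pb(U+U'>a)&\le(1-v(\al))/2.\label{UU}
\end{align}
\end{lemma}

\begin{proof}
For $0<t\le1$, let $Q(t)=\min\{y\ge0:\psi(y)\le t\}$. Then $\psi(Q(t))\le t$, and for $y\ge0$ we have
$Q(t)>y$ if and only if $\psi(y)>t$. Hence $Q(\xi)$ is distributed as $M$ when $\xi$ is uniform on
$(0,1)$. We claim that
\begin{equation}\label{quant}
Q(t)+Q(t')\le a\quad\text{whenever } tt'\ge\al.
\end{equation}
Indeed, $t,t'\ge\al$, so $Q(t),Q(t')\le a$. If their sum exceeded $a$, there would be $y\in(0,a)$
with $y<Q(t)$ and $a-y<Q(t')$. Then $\psi(y)\psi(a-y)>tt'\ge\al$, contrary to \eqref{NWU}.

For independent uniform $\xi,\xi'$, it follows from \eqref{quant} that
\[
\Pb(M+M'>a)\le\Pb(\xi\xi'<\al)=\al(1+\ell).
\]
This proves \eqref{MM}.

Next, put $\theta(t)=\Pb(U>a-Q(t))$, so that $\Pb(U+M>a)=\int_0^1\theta(t)\,dt$. Let $\al\le t\le1$
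and $y=Q(\al/t)$. By \eqref{quant}, $y\le a-Q(t)$. Hence, by \eqref{key},
\[
\theta(t)\le\bF(y)\le\psi(y)F(a-y)\le\frac{\al}{t}\,\big[1-\theta(\al/t)\big].
\]
Multiply by $1-\al/t\ge0$ and integrate to obtain
\begin{equation}\label{weighted}
\int_\al^1\Big(1-\frac\al t\Big)\theta(t)\,dt+\int_\al^1\Big(1-\frac\al t\Big)\frac\al t\,
\theta\Big(\frac\al t\Big)\,dt\le\int_\al^1\Big(1-\frac\al t\Big)\frac\al t\,dt=\al\ell-\al(1-\al).
\end{equation}
The substitution $u=\al/t$ turns the second integral into $\int_\al^1(\al/u-\al)\theta(u)\,du$. The
left side of \eqref{weighted} therefore equals $(1-\al)\int_\al^1\theta(t)\,dt$, and so
$\int_\al^1\theta(t)\,dt\le\de(\al)-\al$. Adding $\int_0^\al\theta(t)\,dt\le\al$ proves \eqref{UM}.

Finally, multiply \eqref{key} at $z$ by \eqref{key} at $a-z$, and use \eqref{NWU}:
\[
\bF(z)\bF(a-z)\le\al F(z)F(a-z),\qquad 0\le z\le a.
\]
Let $z\uparrow y\in(0,a]$ and write $u=F(y-)$. By right continuity at $a-y$,
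\[
(1-u)\bF(a-y)\le\al u\,[1-\bF(a-y)].
\]
In other words,
\[
\bF(a-y)\le g(F(y-)),\qquad\text{where}\quad g(u)=\frac{\al u}{1-u+\al u}.
\]
This also holds at $y=0$, where both sides vanish. The function $g$ is increasing, and $F(U-)$ is
stochastically smaller than a uniform variable. Consequently,
\begin{equation}\label{gint}
\Pb(U+U'>a)=\Eb\bF(a-U)\le\int_0^1g(u)\,du=\frac{\al(\ell-1+\al)}{(1-\al)^2}=\frac{1-v(\al)}2,
\end{equation}
which is \eqref{UU}.
\end{proof}

We pass from mean residual life to Kolmogorov distance by comparing a survival function with its
integrated tail. This is a standard device in exponential approximation (cf.\ Daley, 1988 and
Pek\"oz and R\"ollin, 2011).

\begin{lemma}\label{le5}
Let $T$ be a positive, unbounded random variable with $\Eb T=1$, and let $0\le d<1$. Suppose that
$1-d\le\Eb(T-t\mid T>t)\le1$ for all $t\ge0$. Then $|\Pb(T>t)-e^{-t}|\le1-e^{-d}$ for all $t\ge0$.
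\end{lemma}

\begin{proof}
Let $G(t)=\Pb(T>t)$ and $J(t)=\int_t^\infty G(u)\,du$. The hypothesis says that $(1-d)G\le J\le G$.
Almost everywhere, $(e^tJ(t))'=-e^t[G(t)-J(t)]$, which lies between $-de^t$ and $0$. Since $J(0)=1$,
\begin{equation}\label{J}
e^{-t}-d(1-e^{-t})\le J(t)\le e^{-t}.
\end{equation}
As $G\ge J$ and $G\ge0$, it follows that
\[
e^{-t}-G(t)\le\min\{e^{-t},\,d(1-e^{-t})\}\le\frac d{1+d}\le1-e^{-d}.
\]

Now suppose that $G(t)>e^{-t}$, and write $G(t)=e^{-u}$ with $0\le u<t$. By \eqref{J} and the
monotonicity of $G$,
\[
e^{-u}\ge J(u)\ge(t-u)G(t)+J(t)\ge(t-u+1-d)e^{-u}.
\]
Hence $t-u\le d$, and $G(t)-e^{-t}=e^{-u}(1-e^{-(t-u)})\le1-e^{-d}$.
\end{proof}

The last lemma describes the extremal walks.

\begin{lemma}\label{le6}
Let $k\ge1$ be an integer, $0<r<1$ and $h=a/(k-\frac12)$. Let $Z_1=h$ with probability $r$ and
$Z_1=-\infty$ otherwise. Then C1 and C2 hold, $\psi(a)=r^k$, and $\Pb(N>k-1)=1$. If $k\to\infty$ and
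$r$ varies so that $r^k\to\beta\in(0,1)$, then
\begin{equation}\label{runs}
\frac{k-1}{m}\to\de(\beta),\qquad \Pb(N>2k-2)\to1-\eta(\beta),\qquad
\frac{\Var N+m}{m^2}\to v(\beta).
\end{equation}
\end{lemma}

\begin{proof}
Since $(k-1)h<a<kh$, the time $N$ is the waiting time for $k$ consecutive successes in Bernoulli
trials, and $M>a$ exactly when the first $k$ trials succeed. This gives the first assertions. The
moments of this waiting time are (Feller, 1968, Section XIII.7)
\[
m=\frac{1-r^k}{(1-r)r^k},\qquad \Var N=\frac{1-(2k+1)(1-r)r^k-r^{2k+1}}{(1-r)^2r^{2k}}.
\]
Also, $\Pb(N=k)=r^k$ and $\Pb(N=j)=(1-r)r^k$ for $k<j\le2k$. Hence, for $k\ge2$,
\[
\Pb(N\le2k-2)=r^k[1+(k-2)(1-r)].
\]
The limits follow because $k(1-r)\to\log(1/\beta)$ and $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
We begin with (ii). Put $d=\Pb(U+M>a)=\Eb\psi(a-U)$ and $b_n=\sum_{j\ge n}s_j$. Summing \eqref{rev3}
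over $k$ gives
\begin{equation}\label{bn}
b_n=m\,\Eb\mu_n([0,a-U]).
\end{equation}
In particular, $b_n\le ms_n$. On $\{U=0\}$ the quantity $\mu_n([0,a-U])$ equals $s_n$. On $\{U>0\}$
it is at least $s_n[1-\psi(a-U)]$, by \eqref{assoc}. Using $b_{n+1}=b_n-s_n$ and then \eqref{atom},
we obtain
\begin{align*}
\frac{b_{n+1}}{ms_n}&\ge1-\Eb[\psi(a-U);\,U>0]-\frac1m\\
&\ge1-\Eb[\psi(a-U);\,U>0]-\psi(a)\Pb(U=0)=1-d.
\end{align*}
For $n\le t<n+1$ we have $\Eb(N-t\mid N>t)=n+1-t+b_{n+1}/s_n$, which lies between $b_{n+1}/s_n$ and
$b_n/s_n$. Therefore
\[
(1-d)m\le\Eb(N-t\mid N>t)\le m\quad\text{for all }t\ge0.
\]
By \eqref{UM}, $d\le\de(\al)$, and (ii) follows. Lemma~\ref{le5}, applied to $T=N/m$, gives
\begin{equation}\label{Dd}
D\le1-e^{-d}\le1-e^{-\de(\al)},
\end{equation}
which is (i).

By \eqref{assoc}, the distributions $\mu_n/s_n$ and $\mu_k/s_k$ are stochastically smaller than $H$.
Thus \eqref{rev3} and \eqref{MM} give
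\[
1\ge\frac{s_{n+k}}{s_ns_k}\ge\Pb(M+M'\le a)\ge1-\eta(\al),
\]
which is (iii).

Summing \eqref{bn} over $n$ gives
$\frac12\Eb[N(N+1)]=\sum_{j\ge0}(j+1)s_j=m^2\,\Pb(U+U'\le a)$. Hence
\[
\frac{\Var N+m}{m^2}=1-2\,\Pb(U+U'>a),
\]
and (iv) follows from \eqref{UU}.

For sharpness, take the walks of Lemma~\ref{le6} with $r=\al^{1/k}$. As $\Pb(N>k-1)=1$,
\begin{equation}\label{witness}
\begin{gathered}
\Pb(N>k-1)-e^{-(k-1)/m}=1-e^{-(k-1)/m},\\
\frac{\Eb(N-k+1\mid N>k-1)}{m}=1-\frac{k-1}m,\qquad
\frac{s_{2k-2}}{s_{k-1}^2}=\Pb(N>2k-2).
\end{gathered}
\end{equation}
By \eqref{runs}, the bound in (i) and the lower bounds in (ii)--(iv) are all approached as
$k\to\infty$. The upper bounds in (ii) and (iii) are attained at $t=0$ and $n=0$. The upper bound in
(iv) is attained when $k=1$, since $N$ is then geometric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Write $\de=\de(\al)$ and $\eta=\eta(\al)$. By Theorem~\ref{th1}(iii), the sequence $s_n$ is
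submultiplicative and the sequence $(1-\eta)s_n$ is supermultiplicative. By Fekete's lemma, the limit
$1-p$ exists and
\begin{equation}\label{Fekete}
(1-\eta)s_n\le(1-p)^n\le s_n,\qquad n\ge0.
\end{equation}
Since $s_n\to0$, we have $p>0$. The second inequality in \eqref{assoc} gives $p\le\al$. By
\eqref{rev2} and \eqref{assoc},
\[
H(a-x)s_n\le\Pb(N^x>n)\le s_n.
\]
Together with \eqref{Fekete}, this proves the first part of \eqref{tail}.

Summing the second inequality in \eqref{Fekete} gives $pm\ge1$. Theorem~\ref{th1}(ii) at $t=n$ gives
$s_n\le b_n/[(1-\de)m]$. Thus $b_{n+1}\ge cb_n$, where $c=1-1/[(1-\de)m]$. On the other hand,
$b_n=O((1-p)^n)$ by \eqref{Fekete}. Hence $c\le1-p$, that is, $pm\le1/(1-\de)$.

Finally, let $H_a$ be quasi-stationary, with one-step exit probability $p_a$. Then
$\int\Pb(N^x>n)H_a(dx)=(1-p_a)^n$. By \eqref{tail}, the ratio $(1-p_a)^n/(1-p)^n$ stays between
$H(0)>0$ and $1/(1-\eta)$ for all $n$. Therefore $p_a=p$.
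\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3} (i)]
The assumptions imply that $Z_1$ is not constant, so $\Eb e^{Z_1/2}<1$. Hence
$\sum_ne^{S_n/2}<\infty$ almost surely, and C2 holds. The maximal inequality for the supermartingale
$e^{S_n}$ gives $\psi(y)\le e^{-y}$. In particular, $\al\le1/A$ and $H(a-x)\ge1-e^x/A$. The functions
$\de=\ell/(e^\ell-1)$ and $\eta=(1+\ell)e^{-\ell}$ increase with $\al$, and $v$ decreases with $\al$
by the integral in \eqref{gint}. This proves the inequalities.

For sharpness, take $r=e^{-h}$ in Lemma~\ref{le6}. Then $\Eb e^{Z_1}=1$, and $r^k\to1/A$ as
$k\to\infty$. Thus \eqref{runs} and \eqref{witness} apply with $\beta=1/A$. As before, $k=1$ gives
equality in the upper bound of Theorem~\ref{th1}(iv).

It remains to smooth these examples. Fix $k$, let $E_1,E_2,\dots$ be i.i.d.\ $\Exp(1)$ and
independent of the walk, and put
\begin{equation}\label{smooth}
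Z_n^\vae=\log\big[(1-\vae)e^{Z_n}+\vae E_n\big],\qquad 0<\vae<1.
\end{equation}
These variables are real-valued, have a density, and satisfy $\Eb e^{Z_n^\vae}=1$. As $\vae\to0$,
their reflected walk converges to $X(n)$ at each $n$. Since $X(n)$ never equals $a$, the exit times
$N_\vae$ converge to $N$ almost surely. When $(1-\vae)^ke^{kh}>A$, a run of $k$ successes still forces
an exit, so $N_\vae\le N$. By dominated convergence, the distribution and the first two moments of
$N_\vae$ converge to those of $N$. Hence the left sides in \eqref{witness} and the ratio in
Theorem~\ref{th1}(iv) converge as well. Let $\vae\to0$ and then $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3} (ii)]
We use two standard results of renewal theory (cf.\ Siegmund, 1985 and Pollak and Tartakovsky, 2009,
Section 5). Under the stated conditions,
\begin{equation}\label{renewal}
\psi(y)\sim\ga e^{-y}\quad(y\to\infty),\qquad m\sim\frac{A}{I_1\ga^2}\quad(A\to\infty).
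\end{equation}

Let $0<\vae<1$, and choose $K$ such that $\psi(y)\le(\ga+\vae)e^{-y}$ for $y\ge K$. By \eqref{Dd} and
Lemma~\ref{le2}, for $a>K$,
\[
D\le\Pb(U+M>a)\le\Pb(M+M'>a)\le\psi(a-K)+(\ga+\vae)e^{-a}\,\Eb e^{\min(M,a)}.
\]
Here $\psi(a-K)=O(1/A)$ and $\Eb e^{\min(M,a)}=1+\int_0^ae^y\psi(y)\,dy\sim\ga a$. Hence
$\limsup AD/a\le\ga(\ga+\vae)$.

For the lower bound, let $n=\lfloor(1-\vae)a/I_1\rfloor$. Let $\Pb_1$ be the measure under which the
increments are i.i.d.\ with distribution $e^z\Pb(Z_1\in dz)$, whose mean is $I_1$. A union bound and a
change of measure give
\[
\Pb(N\le n)\le\sum_{j=1}^n\Pb(X(j)>a)\le n\,\Pb(\sigma_a\le n)\le\frac nA\,\Pb_1(\sigma_a\le n).
\]
The last probability tends to $0$ by the strong law of large numbers. Therefore, by \eqref{renewal},
\[
D\ge1-e^{-n/m}-\Pb(N\le n)=(1-\vae+o(1))\,\ga^2a/A.
\]
Since $\vae$ is arbitrary, the result follows.
\end{proof}

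\section{Remarks}\label{s:Remarks}

1. For the reflected random walk, Theorem~\ref{th2} makes both conclusions of the theorem of Pollak
and Tartakovsky (2009) uniform in the model. For $t<1$,
\[
\Eb e^{tpN^x}-1=(e^{tp}-1)\sum_{n\ge0}e^{tpn}\,\Pb(N^x>n).
\]
By \eqref{tail}, this equals the same expression for a $\Geom(p)$ variable, multiplied by a factor
between $H(a-x)$ and $1/(1-\eta(\al))$. Now let the distribution of $Z_1$, the threshold and the
starting point vary in any way such that $\psi(a-x)\to0$. Then $p\le\al\to0$, so
$\Eb e^{tpN^x}\to1/(1-t)$, and $pN^x$ converges in distribution to $\Exp(1)$.

\medskip\noindent
2. We do not claim that the constants in Theorem~\ref{th2} are the best possible. The constant
$1/(1-\eta)$ is correct to first order as $\al\to0$. Indeed, for the walks of Lemma~\ref{le6} with
$r^k=\al$, the inequality $p\ge1/m$ gives
\[
s_{k-1}/(1-p)^{k-1}\ge e^{(k-1)/m}\to e^{\de(\al)},
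\]
and both $e^{\de}-1$ and $1/(1-\eta)-1$ are asymptotic to $\al\log(1/\al)$. We do not know whether
long success runs also maximize $p\,\Eb N$ for a given $\al$.

\medskip\noindent
3. If $Z_n$ is the difference between a service time and an interarrival time, then $X(n)$ is the
waiting time in a GI/GI/1 queue, and $\al$ is the long-run fraction of customers who wait longer than
$a$. Theorem~\ref{th1} applies to the index of the first such customer in an initially empty queue.
Under C1 and C2, the same bound thus covers heavy traffic and heavy-tailed service times.

\section{Examples and Applications}\label{s:Applications}

\subsection{Example 1: Failure of Uniformity for the Shiryaev--Roberts Test}

Let $\La_n=f_1(Y_n)/f_0(Y_n)$. The Shiryaev--Roberts test uses the stochastically monotone process
\[
R(0)=0,\qquad R(n)=(1+R(n-1))\La_n,
\]
and stops at $\hat N=\min\{n\ge1:R(n)>A\}$. We show that its exponential approximation can be poor
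even when $A$ is large and the stationary probability of $(A,\infty)$ is small.

Let the observations be Bernoulli, with probability $\rho$ of a one before the change and
$(1+\rho)/2$ after it. Then $\La_n=1/2$ when $Y_n=0$, and $\La_n=B=(1+\rho)/(2\rho)$ when $Y_n=1$.
Take $A=2B$, and suppose that there is no change.

An observed zero moves $R$ halfway to the point $1$. Before the first one we therefore have $R<1$, so
the first one brings $R$ into $[B,2B)$ and raises no alarm. Later zeros decrease $R$ but keep it above
$1$, so the second one brings $R$ above $2B$. Thus $\hat N$ is exactly the time of the second one. As
$\rho\to0$,
\[
\Pb(\hat N>t\,\Eb\hat N)\to(1+2t)e^{-2t}.
\]
At $t=1/3$ this limit exceeds $e^{-t}$ by more than $0.13$.

Meanwhile, $A=1+1/\rho$ runs through all large values. The stationary distribution is that of
$R(\infty)=\sum_{k\ge1}\La_1\cdots\La_k$. Since $\Eb\La_1^{1/2}\le2^{-1/2}+\rho^{1/2}$, the moment
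\[
\Eb R(\infty)^{1/2}\le\sum_{k\ge1}\big(\Eb\La_1^{1/2}\big)^k
\]
stays bounded as $\rho\to0$. Hence $\Pb(R(\infty)>A)\to0$.

Discreteness is not the cause. Fix a small $\rho$ and smooth the likelihood ratios as in
\eqref{smooth}. The stopping times converge almost surely as $\vae\to0$, because $R(n)\ne A$ for
$n\le\hat N$. For small $\vae$ they are dominated by the waiting time for two consecutive ones, so
their means converge too. The quantity $\Eb\La_1^{1/2}$ also converges. Both conclusions therefore
persist for likelihood ratios that have a density.

\subsection{Example 2: Exponential Observations}

Pollak and Tartakovsky (2009) simulated a change in the mean of exponential observations from $1$ to
$1+q$, with $q=3$. Here $Z_n=qY_n/(1+q)-\log(1+q)$. Under $\Pb_1$, the overshoot of $S_n$ over any
level $y\ge0$ is exponential with mean $q$. A change of measure gives $\psi(y)=e^{-y}/(1+q)$, so that
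$\ga=1/4$ and $\al=1/(4A)$.

For their CUSUM thresholds $A=13$ and $A=41$, Theorem~\ref{th1} gives $D\le0.075$ and $D\le0.031$
without any simulation. By Theorem~\ref{th3}(ii), the true error in this model is asymptotic to
$(\log A)/(16A)$, which is one quarter of the bound.

\subsection{Applications to Sequential Change-Point Detection}

Table~\ref{t:bounds} lists the guarantees of Theorem~\ref{th3}(i). They apply to the CUSUM test for
any two distinct distributions for which a false alarm is possible, on any sample space, provided the
observations are i.i.d. They also apply when the likelihood ratio is replaced by another i.i.d.\
nonnegative score that has mean at most one and exceeds one with positive probability.

\begin{table}[ht]
\centering
\caption{Best model-free bounds for the CUSUM time to false alarm, rounded outward}
\label{t:bounds}
\medskip
{\small
\begin{tabular}{|l||c|c|c|c|c|}
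\hline
Threshold $A$ & 10 & 50 & 100 & 500 & 1000\\ \hline\hline
$D$ is at most & 0.226 & 0.077 & 0.046 & 0.013 & 0.007\\ \hline
$\Eb(N-t\mid N>t)/\Eb N$ is at least & 0.744 & 0.920 & 0.953 & 0.987 & 0.993\\ \hline
$\Pb(N>n+k\mid N>n)/\Pb(N>k)$ is at least & 0.669 & 0.901 & 0.943 & 0.985 & 0.992\\ \hline
$(\Var N+\Eb N)/(\Eb N)^2$ is at least & 0.653 & 0.877 & 0.926 & 0.979 & 0.988\\ \hline
\end{tabular}}
\end{table}

For instance, when $A\ge1000$, the mean time to false alarm determines the entire distribution function
of $N$ to within $0.007$. The results also control the probability of a false alarm in a window that
starts at an arbitrary time. Theorem~\ref{th1}(iii) and \eqref{Fekete} give, for all $n,k\ge0$,
\[
1-\frac{1+\log A}{A}\le\frac{\Pb(N>n+k\mid N>n)}{(1-p)^k}\le\Big(1-\frac{1+\log A}{A}\Big)^{-1}.
\]
Thus the quasi-stationary approximation $(1-p)^k$ to the probability of passing a window without a
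false alarm has a relative error that is bounded in terms of the threshold alone.

\section*{References}

{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}

\item Asmussen, S. (1998). Subexponential asymptotics for stochastic processes: extremal behavior,
stationary distributions and first passage probabilities. \emph{Ann. Appl. Probab.} 8, 354--374.

\item Baron, M. and Malov, S. V. (2025). Practical properties of the CUSUM process. arXiv:2502.09185.

\item Brown, M. (1990). Error bounds for exponential approximations of geometric convolutions.
\emph{Ann. Probab.} 18, 1388--1402.

\item Brown, M. and Chaganty, N. R. (1983). On the first passage time distribution for a class of
Markov chains. \emph{Ann. Probab.} 11, 1000--1008.

\item Daley, D. J. (1988). Tight bounds on the exponential approximation of some aging distributions.
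\emph{Ann. Probab.} 16, 414--423.

\item Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with
applications. \emph{Ann. Math. Statist.} 38, 1466--1474.

\item Fang, X. and Siegmund, D. (2016). Poisson approximation for two scan statistics with rates of
convergence. \emph{Ann. Appl. Probab.} 26, 2384--2418.

\item Feller, W. (1968). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~I,
3rd ed. Wiley, New York.

\item Iglehart, D. L. (1972). Extreme values in the GI/G/1 queue. \emph{Ann. Math. Statist.} 43,
627--635.

\item Kalashnikov, V. (1997). \emph{Geometric Sums: Bounds for Rare Events with Applications}. Kluwer,
Dordrecht.

\item Khan, R. A. (1995). Detecting changes in probabilities of a multi-component process.
\emph{Sequential Anal.} 14, 375--388.

\item Lindley, D. V. (1952). The theory of queues with a single server. \emph{Proc. Cambridge Philos.
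Soc.} 48, 277--289.

\item Marshall, A. W. and Shaked, M. (1983). New better than used processes. \emph{Adv. Appl. Probab.}
15, 601--615.

\item Mei, Y. (2008). Is average run length to false alarm always an informative criterion?
\emph{Sequential Anal.} 27, 354--376.

\item Pek\"oz, E. A. and R\"ollin, A. (2011). New rates for exponential approximation and the theorems
of R\'enyi and Yaglom. \emph{Ann. Probab.} 39, 587--608.

\item Pollak, M. and Tartakovsky, A. G. (2009). Asymptotic exponentiality of the distribution of first
exit times for a class of Markov processes with applications to quickest change detection.
\emph{Theory Probab. Appl.} 53, 430--442. arXiv:math/0609780.

\item Ramdas, A. (2026). Why ARL control (alone) can be meaningless in sequential change detection, and
a fix. arXiv:2612.19498.

\item Siegmund, D. (1976). The equivalence of absorbing and reflecting barrier problems for
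stochastically monotone Markov processes. \emph{Ann. Probab.} 4, 914--924.

\item Siegmund, D. (1985). \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer, New
York.

\item Wang, S. and Lu, Z. (2026). On completion times under memoryless catastrophe. arXiv:2609.16566.

\end{list}}

\end{document}
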